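# Joint eigenvalue density for the difference of two Wishart matrices at arbitrary Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted difference of two independent $n$-dimensional Wishart matrices with identity covariance and $n_1,n_2$ degrees of freedom. For every Dyson index $\beta>0$ and all positive integers $n,n_1,n_2$, we express the normalized joint probability density of its nonzero eigenvalues as a contour integral of an elementary function of $\min(n_1,n_2)$ variables. The variables are divided between two contours according to the signature of the spectrum. This extends the result of Kumar and Sai Charan, which requires $\beta=2$ and $n_1,n_2\ge n$. For real and quaternion matrices the integral is a coefficient of a Pfaffian. For every even $\beta$, the density on each orthant is an explicit rational function times an exponential. As an application, we obtain the joint eigenvalue density for the difference of two complex or quaternion random density matrices when $2\le n\le n_1+n_2$.

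## 1. Introduction

Sums of independent random matrices form a basic class of composite ensembles. The difference of two Wishart matrices arises when two sample covariance matrices are compared, and its fixed-trace version governs the discrimination of two random quantum states. Kumar and Sai Charan [1] found its joint eigenvalue density for complex Wishart matrices of full rank. That ensemble belongs to the family studied by Olshanski and Vershik [2] and to the class of Pólya ensembles, for which joint densities and correlation kernels are now known in considerable generality [3, 4, 5]. These results rely on determinantal identities special to the Dyson index $\beta=2$.

Less is known for other $\beta$, including the real case that is relevant in statistics. For $\beta=1,4$ and full rank, the matrix density is a confluent hypergeometric function of indefinite argument in the sense of Shimura [6], an integral of dimension $n+\beta n(n-1)/2$. For general $\beta$, the ensemble is a marginal of one of the ergodic measures of Assiotis and Najnudel [7], who characterize it by its Dunkl transform. Keating and Xu [8] used this transform to study the spectral edge under a positivity condition on the free cumulants. Inverting the transform with the branching rule for Bessel functions takes $n(n+1)/2$ integrations. Movassagh and Edelman [9] treated the indefinite case of rank two explicitly. For positive definite spiked Wishart matrices, contour integrals are known for one spike [10], and for several spikes when $\beta$ is an integer, subject to a parity condition for odd $\beta$ [11, 12].

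Here we obtain the joint density of the difference for all $\beta>0$ and all ranks. The formula has an elementary integrand and $\min(n_1,n_2)$ integrations, a number linear in $n$ when the dimensions are comparable. We know of no earlier formula of this kind for $\beta\neq2$.

The main tool is a contour integral that selects spectra of a prescribed signature. Its positive definite case follows from Macdonald's Laplace transform formula, as established by Rösler [13]. For Jordan algebras, the related functional equations for all signatures are due to Satake and Faraut [14]. We also use Kaneko's idea [15] of identifying a Selberg-type integral through differential equations. Since the spectrum is indefinite, the solutions on different orthants must be matched, and we do this by a probabilistic argument.

Section 2 states and proves the formula. Section 3 reduces it to Pfaffians, determinants and residues for special $\beta$. Section 4 treats random density matrices, and section 5 concludes. The appendix proves an identity for rank-one perturbations.

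## 2. Joint eigenvalue density for the difference of two β-Wishart matrices

Put $\theta=\beta/2$. For $\beta=1,2,4$, let $G_1,G_2$ be independent matrices of sizes $n\times n_1$ and $n\times n_2$. Their entries are independent real, complex or quaternion variables with density proportional to $e^{-|g|^2}$. The matrix of interest is
$$
H=a_1W_1-a_2W_2,\qquad W_j=G_jG_j^\dagger,\qquad a_1,a_2>0. \tag{1}
$$
In the quaternion case each Kramers pair is counted once.

A *step of weight* $\tau\ne0$ replaces $x\in\mathbb R^d$ by the spectrum of
$$
\operatorname{diag}(x)+\tau vv^T,\qquad v=(\sqrt{\xi_1},\dots,\sqrt{\xi_d})^T, \tag{2}
$$
where the $\xi_k$ are new independent gamma variables of shape $\theta$ and scale $1$ [16]. Add the columns of $G_1,G_2$ one at a time and use their rotational invariance. This shows that the spectrum of $H$ is obtained from $0\in\mathbb R^n$ by $n_1$ steps of weight $a_1$ and $n_2$ steps of weight $-a_2$. We take this as the definition for every $\beta>0$. By lemma 1 below, it agrees with the definitions in [7, 8]. All densities refer to unordered eigenvalues.

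We write $m=n_2$, $N=n_1+n_2$, $\Delta(x)=\prod_{j<k}(x_k-x_j)$, and $\operatorname{neg}x$ for the number of negative entries or eigenvalues of $x$. We also set
$$
\Gamma_d(s)=\prod_{j=0}^{d-1}\Gamma(s-j\theta),\qquad 
\chi_d=\prod_{j=1}^d\frac{\Gamma(1+j\theta)}{\Gamma(1+\theta)},\qquad 
\kappa_d=1+\theta(d-1),
$$
$$
c=\frac1{a_1}+\frac1{a_2},\qquad A=\theta n_1-\kappa_n,\qquad \alpha=A+\kappa_m=\theta(N-n),
$$
$$
\gamma=m(\theta n_1+\theta-1),\qquad C=\frac{m!\,\Gamma_m(\theta N)}{\chi_n\chi_m\Gamma_n(\theta N)}.
$$

Let $\Omega$ be the set of $\lambda\in\mathbb R^n$ with no zero entry. Given $\lambda\in\Omega$, choose $0<\epsilon<\min_k|\lambda_k|$. Define two contours, oriented upwards, and their weights by
$$
\mathcal L_\pm=\{\pm\epsilon-|u|+\mathrm iu:u\in\mathbb R\},\qquad
w_\pm(z)=e^{cz}(\pm z)^{-\alpha}\prod_{k=1}^n\Big(1-\frac z{\lambda_k}\Big)^{-\theta}.
$$
For $q=\operatorname{neg}\lambda\le m$, put
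$$
I_q(\lambda)=\int\prod_{j<k}\Big(\frac{s_k-s_j}{\mathrm i}\Big)^{\beta}\prod_{j<k}\Big(\frac{t_k-t_j}{\mathrm i}\Big)^{\beta}\prod_{j,k}(t_k-s_j)^\beta
\prod_{j=1}^{q}\frac{w_-(s_j)\,ds_j}{2\pi\mathrm i}\prod_{k=1}^{m-q}\frac{w_+(t_k)\,dt_k}{2\pi\mathrm i}. \tag{3}
$$
Here $s_j\in\mathcal L_-$, $t_k\in\mathcal L_+$, and each family is ordered by increasing imaginary part. All powers are principal. The exponential factors make the integral absolutely convergent. For $q>m$ we put $I_q=0$.

**Theorem.** *Let $\beta>0$, let $a_1,a_2>0$, and let $n,n_1,n_2$ be positive integers.*

*(a) If $N\ge n$, the spectrum of $H$ lies in $\Omega$ almost surely and has the density*
$$
\mathcal P(\lambda)=\frac{C}{a_1^{\theta nn_1}a_2^{\theta nn_2}c^{\gamma}}\;|\Delta(\lambda)|^\beta\prod_{k=1}^n|\lambda_k|^{A}e^{-\lambda_k/a_1}\;I_{\operatorname{neg}\lambda}(\lambda). \tag{4}
$$

*(b) If $N<n$, there are almost surely exactly $N$ nonzero eigenvalues. Their density is (4), formed with $n$ replaced by $N$, multiplied by*
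$$
\frac{\Gamma_N(\theta N)}{\Gamma_N(\theta n)}\Big(a_1^{-n_1}a_2^{-n_2}\prod_{k=1}^N|\lambda_k|\Big)^{\theta(n-N)}. \tag{5}
$$

*(c) Let $N\ge n$, and give the last $m$ steps arbitrary negative weights $-b_1,\dots,-b_m$. Put $c_l=1/a_1+1/b_l$ and $\mathbf c=(c_1,\dots,c_m)$. Then (a) holds with $a_2^{\theta nn_2}c^\gamma$ replaced by $\prod_l b_l^{\theta n}c_l^{\gamma/m}$, and with the factor $e^{c(\sum s_j+\sum t_k)}$ in (3) replaced by the Bessel function $\mathcal B(\mathbf c,(s,t))$ defined in section 2.1.*

Applying the theorem to $-H$ interchanges the two Wishart matrices. Hence $\min(n_1,n_2)$ integrations suffice in (a) and (b).

We prove (c), which contains (a). In sections 2.2–2.4, $n_1$ is treated as a large real parameter. Section 2.5 removes this restriction.

### 2.1. Rank-one steps and the Dunkl transform

The Dunkl operators in $d$ variables are
$$
D_j=\partial_j+\theta\sum_{k\ne j}\frac{1-\pi_{jk}}{x_j-x_k},
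$$
where $\pi_{jk}$ interchanges $x_j$ and $x_k$. If $f$ is symmetric, then
$$
D_jf=\partial_jf,\qquad D_j(x_jf)=x_j\partial_jf+\kappa_df. \tag{6}
$$
We use the following standard facts [17, 18], which are collected in [13].

* The Dunkl kernel $\mathcal E(x,z)$ is entire and satisfies $D_j^x\mathcal E=z_j\mathcal E$. Moreover $\mathcal E(x,z)=\mathcal E(z,x)=\mathcal E(\pi x,\pi z)$ for every permutation $\pi$, and $\mathcal E(\tau x,z)=\mathcal E(x,\tau z)$. The Bessel function is $\mathcal B(x,z)=\frac1{d!}\sum_\pi\mathcal E(x,\pi z)$.

* For real $x$, $\mathcal E(x,z)$ is the mean of $e^{\langle y,z\rangle}$ under a probability measure on the convex hull of the points $\pi x$. Thus, with $\mathbf 1=(1,\dots,1)$,
$$
|\mathcal E(x,z)|\le\mathcal E(x,\operatorname{Re}z)\le\max_\pi e^{\langle\pi x,\operatorname{Re}z\rangle},\qquad 
\mathcal E(x,z+\eta\mathbf 1)=e^{\eta\sum x_k}\mathcal E(x,z). \tag{7}
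$$
The same holds for $\mathcal B$. The first derivatives in $x$ obey the exponential bound with an extra factor $O(|z|)$.

* The Dunkl transform is a bijection of Schwartz space. In particular, for every symmetric Schwartz function $\varphi$ there is a Schwartz function $\check\varphi$ with
$$
\varphi(x)=\int_{\mathbb R^d}\mathcal B(x,\mathrm ik)\,\check\varphi(k)\,|\Delta(k)|^\beta dk. \tag{8}
$$

**Lemma 1.** *(i) If $x'$ is obtained from $x$ by a step of weight $\tau$, and $\tau\operatorname{Re}z_j<1$ for all $j$, then*
$$
\mathbb E\,\mathcal B(x',z)=\mathcal B(x,z)\prod_{j=1}^d(1-\tau z_j)^{-\theta}. \tag{9}
$$

*(ii) Make $k\le d$ steps of weights $\tau_1,\dots,\tau_k$ from $0\in\mathbb R^d$. Almost surely the result has $k$ nonzero entries, and as many negative entries as there are negative weights. The product of the nonzero entries is $\prod_j\tau_j\xi_j^*$, where the $\xi_j^*$ are independent gamma variables of shapes $\theta(d-j+1)$. The nonzero entries are a function, independent of $d$, of the $\xi_j^*$ and of $k(k-1)/2$ further independent gamma variables of shape $\theta$.*

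*Proof.* Part (i) is a familiar property of rank-one $\beta$-addition, and a proof is included in the appendix.

For (ii), let $\Lambda$ be the diagonal matrix of the $j-1$ nonzero entries before step $j$. Let $v'$ be the corresponding part of $v$, and let $\xi_j^*$ be the sum of the other $d-j+1$ gamma variables. Apart from a zero block, (2) is orthogonally similar to
$$
\begin{pmatrix}\Lambda+\tau_jv'v'^T&\tau_j\sqrt{\xi_j^*}\,v'\\ \tau_j\sqrt{\xi_j^*}\,v'^T&\tau_j\xi_j^*\end{pmatrix}.
$$
The Schur complement of the last entry is $\Lambda$. All the assertions follow by induction. ∎

By (9), the spectrum in part (c) of the theorem satisfies
$$
\mathbb E\,\mathcal B(\lambda,\mathrm ik)=\prod_{j=1}^n\phi(k_j),\qquad 
\phi(u)=(1-\mathrm ia_1u)^{-\theta n_1}\prod_{l=1}^m(1+\mathrm ib_lu)^{-\theta}. \tag{10}
$$
We shall show that the proposed density has the same transform.

### 2.2. A contour integral that selects the signature

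Fix $\epsilon_+,\epsilon_->0$ and $0\le r\le m$. Let $\mathcal C_r$ be the set of $z\in\mathbb C^m$ with $r$ coordinates on the line $\operatorname{Re}z=-\epsilon_-$ and the others on the line $\operatorname{Re}z=\epsilon_+$. Both lines are oriented upwards. The set $\mathcal C_r$ has $\binom mr$ components and is invariant under permutations.

Write $[z]=z$, $-z$ or $|z|$ according as $\operatorname{Re}z$ is positive, negative or zero, and put
$$
V(z)=\prod_{j<k}[z_j-z_k]^\beta,\qquad h(z)=\prod_l[z_l]^{-\alpha},\qquad \omega(dz)=h(z)V(z)\prod_l\frac{dz_l}{2\pi\mathrm i}.
$$
The measure $\omega$ is symmetric. Until the end of section 2.4, we take $A>n+m+2$ so large that $h$ dominates all the fixed polynomial factors that occur.

Let $f,g$ be holomorphic near $\mathcal C_r$. Suppose that $f$ and its first derivatives are polynomially bounded, and that $g$ and its first derivatives decay at a sufficiently high polynomial rate. Then
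$$
\int_{\mathcal C_r}(D_jf)\,gV\,dz=-\int_{\mathcal C_r}f\,(D_jg)V\,dz. \tag{11}
$$
To see this, note that $\partial_jV=2\theta V\sum_{k\ne j}(z_j-z_k)^{-1}$ along the lines. Therefore
$$
\big((D_jf)g+fD_jg\big)V=\partial_j(fgV)-\theta V\sum_{k\ne j}\frac{(\pi_{jk}f)g+f(\pi_{jk}g)}{z_j-z_k}.
$$
Every term is integrable because $\beta>0$. The first term integrates to zero, and the $k$th term of the sum is odd under $\pi_{jk}$. The same proof gives the usual version of (11) for $C^1$ functions on $\mathbb R^n$ with weight $|\Delta|^\beta$.

**Lemma 2.** *For sufficiently large $A$ and every $x\in\mathbb R^m$,*
$$
\int_{\mathcal C_r}\mathcal B(x,z)\,\omega(dz)=\frac{\chi_m}{\Gamma_m(\alpha)}\,|x_1\cdots x_m|^A\,\mathbb 1\{\operatorname{neg}x=r\}. \tag{12}
$$

*Proof.* Call the left side $\Phi(x)$. It is symmetric and $C^1$. Since $\omega$ is symmetric, $\mathcal B$ may be replaced by $\mathcal E$. By (6), $D_j(z_jh)=(\kappa_m-\alpha)h=-Ah$. Hence (11) gives
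$$
x_j\partial_j\Phi=\int x_jz_j\,\mathcal E\,\omega(dz)=\int z_j\,(D_j^z\mathcal E)\,\omega(dz)=A\Phi .
$$
So $\Phi$ vanishes on the coordinate hyperplanes. Elsewhere it equals $k_{\operatorname{neg}x}|x_1\cdots x_m|^A$ for some constants $k_0,\dots,k_m$.

The function $\Phi$ does not depend on $\epsilon_\pm$. Indeed, translating one line preserves the differences between the variables on it. The derivative of the integrand in $\epsilon_\pm$ is therefore a sum of derivatives along that line.

Order $x_1\ge\dots\ge x_m$. By (7), on $\mathcal C_r$ we have
$$
|\mathcal B(x,z)|\le\exp\Big(\epsilon_+\sum_{j\le m-r}x_j-\epsilon_-\sum_{j>m-r}x_j\Big).
$$
The total variation of $\omega$ grows at most polynomially as $\epsilon_+$ or $\epsilon_-$ tends to infinity. If $r'>r$, choose $x$ with $r'$ negative entries and with its other entries small and positive. The first sum is then negative, and letting $\epsilon_+\to\infty$ gives $k_{r'}=0$. If $r'<r$, choose the $r'$ negative entries small. The second sum is then positive, and letting $\epsilon_-\to\infty$ gives $k_{r'}=0$.

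It remains to compute $k_r$. Put $p=m-r$. Obtain $x$ from $0\in\mathbb R^m$ by $p$ steps of weight $1$ and $r$ steps of weight $-\delta$, where $0<\delta<1$. Lemma 1(ii) gives
$$
\delta^{-rA}\,\mathbb E\Phi(x)=k_r\,\frac{\Gamma_m(A+m\theta)}{\Gamma_m(m\theta)}. \tag{13}
$$
We can also compute this expectation from (9), with $\epsilon_+=1/2$ and $\epsilon_-=1/(2\delta)$. Fubini's theorem applies by (7). Write the variables on the left line as $s_j/\delta$. The left side of (13) becomes $\binom mr$ times the integral of
$$
|\Delta(t)\Delta(s)|^\beta\prod_{j,k}(\delta t_k-s_j)^\beta
\prod_{k=1}^p\frac{t_k^{-\alpha}}{(1-t_k)^{\theta p}(1+\delta t_k)^{\theta r}}
\prod_{j=1}^r\frac{(-s_j)^{-\alpha}}{(\delta-s_j)^{\theta p}(1+s_j)^{\theta r}}
$$
over $\operatorname{Re}t_k=1/2$ and $\operatorname{Re}s_j=-1/2$, with each differential divided by $2\pi\mathrm i$.

As $\delta\to0$, dominated convergence applies and the integral factorizes. We use the Cauchy form of Selberg's integral [19], valid for $a,b>0$ with $a+b>1+2\theta(d-1)$:
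$$
\int_{\operatorname{Re}t_k=1/2}|\Delta(t)|^\beta\prod_{k=1}^d t_k^{-a}(1-t_k)^{-b}\frac{dt_k}{2\pi\mathrm i}=\frac{\chi_d\,\Gamma_d(a+b-\kappa_d)}{\Gamma_d(a)\Gamma_d(b)}.
$$
The two factors have $(d,a,b)=(p,\alpha,\theta p)$ and $(r,\alpha-\theta p,\theta r)$. Since $\chi_d/\Gamma_d(d\theta)=d!/\Gamma(\theta)^d$, the limit is
$$
\frac{m!}{\Gamma(\theta)^m}\,\frac{\Gamma_p(A+m\theta)\,\Gamma_r(A+r\theta)}{\Gamma_p(\alpha)\,\Gamma_r(\alpha-p\theta)}
=\frac{\chi_m}{\Gamma_m(m\theta)}\,\frac{\Gamma_m(A+m\theta)}{\Gamma_m(\alpha)}.
$$
Comparison with (13) gives $k_r=\chi_m/\Gamma_m(\alpha)$. ∎

### 2.3. Regularity across zero eigenvalues

For $\lambda\in\Omega$, take $q=\operatorname{neg}\lambda$ and $\epsilon_\pm=\epsilon<\min_k|\lambda_k|$. Define $\Pi(\lambda,z)=\prod_{k,l}(1-z_l/\lambda_k)^{-\theta}$ and
$$
R(\lambda)=\frac{\Gamma_m(\alpha)}{\chi_m}\,\frac{\prod_k|\lambda_k|^A}{\prod_lc_l^A}\int_{\mathcal C_q}\mathcal E(\mathbf c,z)\,\Pi(\lambda,z)\,\omega(dz), \tag{14}
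$$
with $R=0$ if $q>m$. The function $R$ is symmetric, and $\mathcal E$ may again be replaced by $\mathcal B$. When an eigenvalue passes through zero, the contours are pinched and $q$ changes. We now show that $R$ nevertheless remains smooth to high order.

Start from $\mathbf c\in\mathbb R^m$ and make $n$ steps of weights $1/\lambda_1,\dots,1/\lambda_n$. At each step, express $v$ in a measurably chosen orthonormal eigenbasis of the current matrix. The final spectrum is then that of the real matrix
$$
X=\mathsf C+G^T\Lambda^{-1}G,\qquad \mathsf C=\operatorname{diag}(\mathbf c),\quad \Lambda=\operatorname{diag}(\lambda).
$$
Here $G$ is $n\times m$, and its $k$th row depends on $\lambda$ only through $\lambda_1,\dots,\lambda_{k-1}$. Also, $\operatorname{tr}GG^T$ is the sum of all $nm$ gamma variables, so it does not depend on $\lambda$.

Put $Y=\Lambda+G\mathsf C^{-1}G^T$. Taking both Schur complements in $\begin{pmatrix}\Lambda&G\\G^T&-\mathsf C\end{pmatrix}$ gives $\det\Lambda\det X=\det\mathsf C\det Y$. When $X$ is invertible, it also gives $\operatorname{neg}Y=q-\operatorname{neg}X$.

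By (9), the mean of $\mathcal B(\cdot,z)$ at the spectrum of $X$ is $\mathcal B(\mathbf c,z)\Pi(\lambda,z)$. Averaging (12) with $r=q$ therefore yields
$$
R(\lambda)=\mathbb E\big[(\det Y)^A\,\mathbb 1\{Y>0\}\big]. \tag{15}
$$
This also holds for $q>m$, since $Y$ cannot then be positive definite.

Let $c_0=\min_lc_l$ and $\Xi=\operatorname{tr}(GG^T)/c_0$. Then
$$
\|Y-\Lambda\|\le\Xi,\qquad 
Y>0\ \Rightarrow\ \sum_{\lambda_k<0}|\lambda_k|\le\Xi,\qquad 
\mathbb E\,e^{\eta\Xi}<\infty\quad(\eta<c_0). \tag{16}
$$
The implication follows from the positivity of the diagonal entries of $Y$.

**Lemma 3.** *The function $R$ extends to a $C^{m+1}$ function on $\mathbb R^n$. For $0<\eta<c_0$, the function $f=e^{-\eta\sum\lambda_k}R$ and its derivatives up to order $m+1$ decay exponentially.*

*Proof.* Let $L=n+m+2$, so that $L<A$. Fix nonzero $\lambda_1,\dots,\lambda_{n-1}$. The matrix $G$ does not depend on $\lambda_n$. If $Y'$ is the leading block of $Y$ of order $n-1$, the random variable in (15) is
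$$
\mathbb 1\{Y'>0\}\,\big(\lambda_n\det Y'+\det Y|_{\lambda_n=0}\big)_+^A .
$$
It is $C^L$ in $\lambda_n$ on the whole real line. For $l\le L$, its $l$th derivative is bounded by $A^l\|Y\|^{nA-l}\mathbb 1\{Y>0\}$.

Choose $\eta<\eta'<c_0$. By (16), the indicator is at most $\exp\big(\eta'\Xi-\eta'\sum_{\lambda_k<0}|\lambda_k|\big)$. Taking expectations, we find $\delta>0$ such that
$$
|\partial_j^lf(\lambda)|=O(e^{-\delta|\lambda|}),\qquad 0\le l\le L,
$$
for $j=n$. By symmetry this holds for every $j$. These derivatives are also weak derivatives on $\mathbb R^n$, because $f$ extends to a $C^L$ function on almost every line parallel to the $j$th axis.

Multiply $f$ by a fixed smooth cutoff translated to a point $\lambda^0$. The ordinary Fourier transform of the product is $O\big(e^{-\delta|\lambda^0|}(1+|k|)^{-L}\big)$. Since $L-(m+1)>n$, Fourier inversion gives both assertions. ∎

### 2.4. Differential equation and normalization

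Let $P(u)=\prod_{l=1}^m(c_l-u)$.

**Lemma 4.** *For $1\le j\le n$, the following holds on all of $\mathbb R^n$:*
$$
P(D_j)\,(\lambda_jD_j-A)R=\theta P'(D_j)\,D_jR. \tag{17}
$$

*Proof.* Fix $j$ and $\epsilon$, and work on the permutation-invariant open set $\min_k|\lambda_k|>\epsilon$. Write $\langle\psi\rangle$ for (14) with an additional factor $\psi$ in the integrand. Put
$$
y_l=\frac1{\lambda_j-z_l},\qquad v_l=z_ly_l,\qquad S=\sum_lv_l,\qquad 
Q_l=v_l\Big(y_l+\theta\sum_{k\ne j}\frac1{\lambda_k-z_l}\Big).
$$
Note that $\lambda_jy_l=1+v_l$.

The logarithmic derivative of $|\lambda_j|^A\Pi$ in $\lambda_j$ is $(A-\theta S)/\lambda_j$. The Dunkl operator in $\lambda$ therefore gives
$$
D_jR=\Big\langle\frac{A-\theta S}{\lambda_j}\Big\rangle,\qquad 
D_j\langle v_l\rangle=\Big\langle\frac{(A-\theta S)v_l}{\lambda_j}-Q_l\Big\rangle. \tag{18}
$$
The function $g=\Pi h$ is symmetric in $z$. The Dunkl operator in $z$ therefore gives
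$$
\begin{aligned}
\frac{D_l^z(v_lg)}{g}&=(1+v_l)y_l-\alpha y_l+\theta v_l\sum_{k=1}^n\frac1{\lambda_k-z_l}+\theta y_l\sum_{l'\ne l}(1+v_{l'})\\
&=Q_l-(A-\theta S)y_l .
\end{aligned}
$$
Since $D_l^z\mathcal E(\mathbf c,z)=c_l\mathcal E(\mathbf c,z)$, equation (11) shows that $c_l\langle v_l\rangle=\langle(A-\theta S)y_l-Q_l\rangle$. Combining this with (18) and $y_l-v_l/\lambda_j=1/\lambda_j$, we obtain
$$
(c_l-D_j)\langle v_l\rangle=D_jR,\qquad (\lambda_jD_j-A)R=-\theta\sum_l\langle v_l\rangle .
$$
Apply $P(D_j)$ to the second identity and use the first. Since $\epsilon$ is arbitrary, this proves (17) on $\Omega$. A Dunkl operator maps $C^k$ to $C^{k-1}$, so both sides of (17) are continuous on $\mathbb R^n$ by lemma 3. ∎

Now consider
$$
\widehat R(u)=\int_{\mathbb R^n}\mathcal E(\lambda,-u)R(\lambda)|\Delta(\lambda)|^\beta d\lambda .
$$
By lemma 3 and (7), this function is symmetric and holomorphic in a neighbourhood of the connected set $\{\eta\mathbf 1+\mathrm ik:0<\eta<c_0,\ k\in\mathbb R^n\}$.

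Dunkl operators preserve the exponential decay in lemma 3, with the loss of one derivative. To check this, estimate each divided difference directly when $|\lambda_j-\lambda_k|\ge1$, and write it as an integral of derivatives otherwise. Also, conjugation by $e^{\eta\sum\lambda_k}$ only shifts $D_j$ by $\eta$. We may therefore integrate by parts $m+1$ times.

Under the transform, $D_j$ becomes multiplication by $u_j$, and $\lambda_jR$ becomes $-\partial_j\widehat R$. By (6), $(\lambda_jD_j-A)R=D_j(\lambda_jR)-\theta n_1R$. Thus (17) becomes
$$
P(u_j)\,(-u_j\partial_j-\theta n_1)\widehat R=\theta u_jP'(u_j)\widehat R .
$$
It follows that, for a constant $K$,
$$
\widehat R(u)=K\prod_{j=1}^n u_j^{-\theta n_1}\prod_{l=1}^m(1-u_j/c_l)^{-\theta}. \tag{19}
$$

To find $K$, take $u=\eta\mathbf 1$, substitute $\lambda=x/\eta$, and let $\eta\to0$. By (15) and (16), $\eta^{nA}R(x/\eta)$ tends to $\prod_k(x_k)_+^A$. For $\eta\le c_0/4$, the same equations bound $e^{-\sum x_k}\eta^{nA}R(x/\eta)$ by a constant times $(1+|x|)^{nA}e^{-\sum|x_k|}$. Dominated convergence and the Laguerre form of Selberg's integral [19] give
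$$
K=\int_{\mathbb R_+^n}|\Delta(x)|^\beta\prod_kx_k^Ae^{-x_k}\,dx=\chi_n\Gamma_n(\theta n_1).
$$

Since $1/a_1<c_0$, we may put $u_j=1/a_1-\mathrm ik_j$ in (19). This shows that the integrable function
$$
\frac{a_1^{-\theta nn_1}\prod_l(b_lc_l)^{-\theta n}}{\chi_n\Gamma_n(\theta n_1)}\;|\Delta(\lambda)|^\beta\,e^{-\sum\lambda_k/a_1}R(\lambda) \tag{20}
$$
has integral $\prod_j\phi(k_j)$ against $\mathcal B(\lambda,\mathrm ik)$, in agreement with (10).

### 2.5. Extension to all degrees of freedom

We first identify (20) with the expression in part (c), still for large real $n_1$. Replace $\mathcal E$ by $\mathcal B$ in (14) and order the variables on each line. The integral becomes $\binom mq\,q!\,(m-q)!=m!$ times the integral $I_q$ of part (c), taken along vertical lines.

Deform the lines through the contours $\pm\epsilon-\delta|u|+\mathrm iu$, $0\le\delta\le1$. No branch cut is met, for three reasons:

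* Each contour crosses the real axis only at $\pm\epsilon$.
* The quantities $(s_k-s_j)/\mathrm i$ and $(t_k-t_j)/\mathrm i$ have positive real part for $j<k$.
* The difference $t_k-s_j$ is real only when it equals $2\epsilon$.

The integrand is continuous and vanishes on the faces where two variables on one contour coincide. There is no contribution from infinity, because $A$ is large and $\mathcal B(\mathbf c,z)$ is bounded for $\operatorname{Re}z_l\le\epsilon$. By Stokes' theorem the integral is unchanged.

The constants also agree, since
$$
\Gamma_n(\theta N)\Gamma_m(\alpha)=\Gamma_{n+m}(\theta N)=\Gamma_m(\theta N)\Gamma_n(\theta n_1).
$$
Hence (20) is the function $\mathcal P$ of part (c).

Let $\varphi\in C_c^\infty(\Omega)$ be symmetric. By (8), for all large real $n_1$,
$$
\int_\Omega\varphi(\lambda)\mathcal P(\lambda)\,d\lambda=\int_{\mathbb R^n}\check\varphi(k)\prod_j\phi(k_j)\,|\Delta(k)|^\beta dk. \tag{21}
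$$
The right side is entire in $n_1$. On the left, a single $\epsilon$ serves for the whole support of $\varphi$. By (7), $\mathcal B(\mathbf c,z)$ decays exponentially along $\mathcal L_\pm$, so $I_q$ is entire in $n_1$, with locally uniform bounds on that support. The constant $C$ is holomorphic for $\operatorname{Re}n_1>0$. Therefore (21) holds for every positive integer $n_1$. By (8) and (10), its right side is then $\mathbb E\varphi(\lambda)$. Thus $\mathcal P$ is the density of the restriction of the law to $\Omega$.

Suppose $N\ge n$. By lemma 1(ii), the spectrum after $n$ steps lies in $\Omega$. Each later step multiplies the determinant by $1+\tau\sum_k\xi_k/x_k$, which is almost surely nonzero. This proves (c), and (a) follows from $\mathcal B(c\mathbf 1,z)=e^{c\sum z_l}$.

Suppose $N<n$. By lemma 1(ii), the constructions of the nonzero spectrum in dimensions $n$ and $N$ differ only in the shapes of $\xi_1^*,\dots,\xi_N^*$. The likelihood ratio is
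$$
\frac{\Gamma_N(\theta N)}{\Gamma_N(\theta n)}\prod_{j=1}^N(\xi_j^*)^{\theta(n-N)}.
$$
This equals (5), which is a function of the spectrum alone. Part (b) follows, and the theorem is proved. ∎

## 3. Pfaffian, determinantal and residue forms

In this section $N\ge n$ and $H$ is as in (1). Put $e_q=\binom q2+\binom{m-q}2$. Order the points of $\mathcal L_-\cup\mathcal L_+$ by placing $\mathcal L_-$ first and following each contour upwards, and denote this order by $\prec$. Let $d\mu$ equal $\zeta w_-(z)\,dz/(2\pi\mathrm i)$ on $\mathcal L_-$ and $w_+(z)\,dz/(2\pi\mathrm i)$ on $\mathcal L_+$, where $\zeta$ is an indeterminate. Define
$$
M_j=\int z^jd\mu(z),\qquad M_{jk}=\iint_{z\prec z'}(z^jz'^k-z^kz'^j)\,d\mu(z)\,d\mu(z').
$$

**Corollary 1.** *For $\beta=1,2,4$ and $q\le m$, the integral $I_q$ in (4) is $\mathrm i^{-\beta e_q}$ times the coefficient of $\zeta^q$ in*
$$
\begin{cases}
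\operatorname{Pf}\,[M_{jk}]_{j,k=0}^{m-1},&\beta=1,\\[2pt]
\det\,[M_{j+k}]_{j,k=0}^{m-1},&\beta=2,\\[2pt]
\operatorname{Pf}\,[(k-j)M_{j+k-1}]_{j,k=0}^{2m-1},&\beta=4.
\end{cases}
$$
*For $\beta=1$ and odd $m$, the matrix is bordered antisymmetrically, with last column $(M_0,\dots,M_{m-1},0)^T$.*

*Proof.* For integer $\beta$, the three products of differences in (3) combine to $\mathrm i^{-\beta e_q}\Delta(s,t)^\beta$. Hence $\mathrm i^{\beta e_q}I_q$ is the coefficient of $\zeta^q$ in
$$
\int_{z_1\prec\dots\prec z_m}\Delta(z)^\beta\prod_ld\mu(z_l).
$$
Apply Andréief's identity for $\beta=2$ and de Bruijn's identities [20] for $\beta=1,4$. In the last case, write $\Delta^4$ as the confluent Vandermonde determinant. ∎

For even $\beta$, all the integrations can be carried out. Let $\lambda_1,\dots,\lambda_q$ be the negative eigenvalues, assumed distinct. For an entire function $F$ of one variable, put
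$$
\mathcal R_\lambda[F]=\frac{(-1)^{\theta e_q+q\alpha}}{(m-q)!}\operatorname*{Res}_{z_1=\lambda_1}\cdots\operatorname*{Res}_{z_q=\lambda_q}\ \operatorname*{Res}_{z_{q+1}=0}\cdots\operatorname*{Res}_{z_m=0}\ \frac{F(z_1+\dots+z_m)\,\Delta(z)^\beta}{\prod_l\big[z_l^{\alpha}\prod_k(1-z_l/\lambda_k)^\theta\big]},
$$
with $\mathcal R_\lambda=0$ for $q>m$.

**Corollary 2.** *For even $\beta$, we have $I_q(\lambda)=\mathcal R_\lambda[z\mapsto e^{cz}]$. On each orthant, the density (4) is therefore a rational function of $\lambda$ times*
$$
\exp\Big(-\sum_{\lambda_k>0}\frac{\lambda_k}{a_1}-\sum_{\lambda_k<0}\frac{|\lambda_k|}{a_2}\Big).
$$

*Proof.* The integrand in (3) is meromorphic and symmetric within each family. Remove the orderings, divide by $q!\,(m-q)!$, and close the contours to the left. The $s$ variables enclose $\lambda_1,\dots,\lambda_q$. The $t$ variables enclose these points and $0$.

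Each $\lambda_j$ is a pole of order $\theta$. If two variables are assigned to it, the residue extracts Taylor coefficients of total degree at most $2\theta-2$ in those variables. These coefficients vanish, because $\Delta^\beta$ contains the difference of the two variables to the power $2\theta$. So the $s$ variables occupy the $q$ negative eigenvalues, in $q!$ equivalent ways, and every $t$ variable is assigned to $0$. ∎

For odd $\beta$, special functions remain. For example, take $\beta=1$, $n=2$ and $n_1=n_2=a_1=a_2=1$. Collapsing $\mathcal L_-$ onto the cut gives, for $x,y>0$,
$$
\mathcal P(x,-y)=\frac{(x+y)K_0(x+y)}{2\pi\sqrt{xy}},
$$
where $K_0$ is the modified Bessel function. This has mass $1/2$ on each of the two mixed quadrants.

## 4. Difference of two random density matrices

Let $\rho_j=W_j/\operatorname{tr}W_j$ and $\sigma=\rho_1-\rho_2$. For $\beta=2$ and $n_1=n_2\ge n$, Mejía, Zapata and Botero [21] expressed the joint eigenvalue density of $\sigma$ through the derivative principle. In [1], spectral densities were computed for small dimensions by a double Laplace inversion. The dependence of (4) on $a_1,a_2$ is simple enough for the joint density to be inverted in general.

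**Corollary 3.** *Let $\beta\in\{2,4\}$ and $2\le n\le N$. The joint eigenvalue density of $\sigma$ is*
$$
C\,\frac{\Gamma(\theta nn_1)\Gamma(\theta nn_2)}{\Gamma(\gamma)}\;\delta\Big(\sum_k\lambda_k\Big)\,|\Delta(\lambda)|^\beta\prod_k|\lambda_k|^A\;\mathcal R_\lambda\big[z\mapsto(1+z)^{\gamma-1}\big] \tag{22}
$$
*for $\sum_k|\lambda_k|<2$, and it is zero elsewhere.*

*Proof.* Put $d_j=\theta nn_j$. The variables $u_j=a_j\operatorname{tr}W_j$ are gamma distributed with shape $d_j$ and scale $a_j$, and they are independent of $\rho_1,\rho_2$. Let $\nu_{u_1,u_2}$ be the law of the spectrum of $u_1\rho_1-u_2\rho_2$. On its support we have $u_1=u_2+\sum\lambda_k$, and hence
$$
u_1/a_1+u_2/a_2=cu_2+\sum_k\lambda_k/a_1 .
$$
Regard $\nu_{u_1,u_2}(d\lambda)\prod_j u_j^{d_j-1}du_j/\Gamma(d_j)$ as a measure in $(\lambda,u_2)$. By (4), its Laplace transform in $u_2$ at any $c>0$ is
$$
C\,|\Delta(\lambda)|^\beta\prod_k|\lambda_k|^A\;c^{-\gamma}I_q(\lambda)\,d\lambda .
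$$

Let $y=\sum_{\lambda_k<0}|\lambda_k|$. The residue is a finite sum $\mathcal R_\lambda[F]=\sum_lr_l(\lambda)F^{(l)}(-y)$, so $I_q=e^{-cy}\sum_lr_l(\lambda)c^l$. Interpolation in $c$ shows that the $r_l$ extend continuously to $\Omega$.

The number $\gamma$ is a positive integer. For $l<\gamma$, the inverse Laplace transform of $c^{l-\gamma}e^{-cy}$ is $(u_2-y)^{\gamma-l-1}\mathbb 1\{u_2>y\}/\Gamma(\gamma-l)$. For $l\ge\gamma$, it is supported at $u_2=y$. Away from $u_2=y$, the inverse transform of $c^{-\gamma}I_q$ is therefore
$$
\mathbb 1\{u_2>y\}\;\mathcal R_\lambda\big[z\mapsto(u_2+z)^{\gamma-1}\big]/\Gamma(\gamma).
$$
This determines $\nu_{u_1,u_2}$ on $\{\lambda\in\Omega:y\ne u_2\}$ for almost every $(u_1,u_2)$. Test against a continuous function with compact support in $\{\lambda\in\Omega:y\ne1\}$. Both sides are continuous in $(u_1,u_2)$ near $(1,1)$, which gives (22) on that set.

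The remaining events have probability zero. The event $y=1$ means that $\rho_1\rho_2=0$. The event $\det\sigma=0$ is the vanishing of a polynomial in the real coordinates of $G_1,G_2$. This polynomial is not identically zero, because $2\le n\le N$ allows $\rho_1$ and $\rho_2$ to have complementary supports. ∎

As a check, take $\beta=n=n_2=2$ and $\lambda=(-x,x)$ with $0<x<1$. Formula (22) gives the spectral density $6x^2(1-x)^2(2+x)$ for $n_1=2$, and $12x^2(1-x)^3(1+3x+x^2)$ for $n_1=3$. Both agree with table 2 of [1].

## 5. Summary and conclusion

We have obtained the joint eigenvalue density of the weighted difference of two Wishart matrices with identity covariance, for every $\beta>0$ and all ranks. The signature of the spectrum determines how the integration variables are divided between two contours. The formula reduces to coefficients of Pfaffians in the real and quaternion cases, and to a finite residue computation for even $\beta$.

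We have not derived the correlation functions for $\beta\ne2$. It would also be useful to find, for general $\beta$, a representation with only $O(n)$ integrations when both $n_1$ and $n_2$ are much larger than $n$.

## Appendix. Proof of the rank-one identity

We use two known formulas. The first is due to Forrester and Rains [16]. If $x_1>\dots>x_d$, a step of weight $1$ has the density
$$
\frac{|\Delta(x')|}{\Gamma(\theta)^d|\Delta(x)|^{2\theta-1}}\prod_{j,k}|x_j'-x_k|^{\theta-1}\,e^{\sum x_k-\sum x_k'} \tag{A.1}
$$
on $x_1'>x_1>\dots>x_d'>x_d$. The second is the branching rule [22]. For $y_0>\dots>y_d$,
$$
\mathcal B(y,(w,z))=\frac{\Gamma((d+1)\theta)}{\Gamma(\theta)^{d+1}|\Delta(y)|^{2\theta-1}}\int\mathcal B(y',z)\,e^{w(\sum y_k-\sum y_j')}|\Delta(y')|\prod_{j,k}|y_j'-y_k|^{\theta-1}dy', \tag{A.2}
$$
where the integral is over $y_0>y_1'>y_1>\dots>y_d'>y_d$.

By scaling, it suffices to prove (9) for $\tau=1$. First take $x_1>\dots>x_d$ and real $z$ with $1>z_1>\dots>z_d$. We compute in two ways the limit, as $T\to\infty$, of
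$$
\frac{\Gamma(\theta)}{\Gamma((d+1)\theta)}\,T^{d\theta}e^{-T}\,\mathcal B\big((T,x),(1,z)\big).
$$

Apply (A.2) with $y=(T,x)$. We obtain the integral of $\mathcal B(x',z)$ against (A.1), restricted to $x_1'<T$, with the additional factor
$$
T^{d\theta}\prod_k(T-x_k)^{1-2\theta}(T-x_k')^{\theta-1}.
$$
This factor tends to $1$ and is uniformly bounded for $x_1'\le T/2$ and large $T$. By (7), the region $x_1'>T/2$ contributes at most a power of $T$ times $e^{-(1-z_1)T/2}$. The limit is therefore $\mathbb E\,\mathcal B(x',z)$.

Now interchange the two arguments of $\mathcal B$ and apply (A.2) with $y=(1,z)$ and $w=T$. The factor $e^{-T\sum(y_j'-z_j)}$ concentrates the integral at $y'=z$. Substitute $y_j'=z_j+u_j/T$. The $u_j$ integrals give $\Gamma(\theta)^dT^{-d\theta}$ to leading order. The total power of $|\Delta(z)|$ is $(1-2\theta)+1+2(\theta-1)=0$, and the total power of each $1-z_j$ is $(1-2\theta)+(\theta-1)=-\theta$. The limit is therefore $\mathcal B(x,z)\prod_j(1-z_j)^{-\theta}$.

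Finally, the ordered eigenvalues satisfy $x_j'\ge x_j$ and $\sum(x_j'-x_j)=\sum\xi_j$. By (7), $|\mathcal B(x',z)|$ is at most a locally bounded function of $(x,z)$ times $\exp\big((\max_j\operatorname{Re}z_j)\sum\xi_j\big)$. Hence both sides of (9) are continuous in $x$ and holomorphic for $\operatorname{Re}z_j<1$. The identity extends to all such $x$ and $z$. ∎

## References

[1] S. Kumar and S. Sai Charan, Spectral statistics for the difference of two Wishart matrices, arXiv:2011.07362.

[2] G. Olshanski and A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices, *Amer. Math. Soc. Transl. Ser. 2* **175** (1996) 137.

[3] A. B. J. Kuijlaars and P. Román, Spherical functions approach to sums of random Hermitian matrices, arXiv:1611.08932.

[4] M. Kieburg, Additive matrix convolutions of Pólya ensembles and polynomial ensembles, arXiv:1710.09481.

[5] T. Claeys and J. Zhang, Biorthogonal ensembles of derivative type, arXiv:2601.18427.

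[6] G. Shimura, Confluent hypergeometric functions on tube domains, *Math. Ann.* **260** (1982) 269.

[7] T. Assiotis and J. Najnudel, The boundary of the orbital beta process, arXiv:1905.08684.

[8] D. Keating and J. Xu, Airy limit for β-additions through Dunkl operators, arXiv:2411.12149.

[9] R. Movassagh and A. Edelman, Condition numbers of indefinite rank 2 ghost Wishart matrices, arXiv:1207.3062.

[10] M. Y. Mo, Rank 1 real Wishart spiked model, *Comm. Pure Appl. Math.* **65** (2012) 1528; P. J. Forrester, Probability densities and distributions for spiked and general variance Wishart β-ensembles, arXiv:1101.2261.

[11] A. Onatski, Detection of weak signals in high-dimensional complex-valued data, *Random Matrices Theory Appl.* **3** (2014) 1450001.

[12] D. Passemier, M. R. McKay and Y. Chen, Hypergeometric functions of matrix arguments and linear statistics of multi-spiked Hermitian matrix models, arXiv:1406.0791.

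[13] M. Rösler, Riesz distributions and Laplace transform in the Dunkl setting of type A, arXiv:1905.09493.

[14] I. Satake and J. Faraut, The functional equation of zeta distributions associated with formally real Jordan algebras, *Tôhoku Math. J.* **36** (1984) 469.

[15] J. Kaneko, Selberg integrals and hypergeometric functions associated with Jack polynomials, *SIAM J. Math. Anal.* **24** (1993) 1086.

[16] P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, *Probab. Theory Related Fields* **131** (2005) 1.

[17] M. F. E. de Jeu, The Dunkl transform, *Invent. Math.* **113** (1993) 147.

[18] M. Rösler, Positivity of Dunkl's intertwining operator, *Duke Math. J.* **98** (1999) 445.

[19] P. J. Forrester and S. O. Warnaar, The importance of the Selberg integral, *Bull. Amer. Math. Soc.* **45** (2008) 489.

[20] N. G. de Bruijn, On some multiple integrals involving determinants, *J. Indian Math. Soc.* **19** (1955) 133.

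[21] J. Mejía, C. Zapata and A. Botero, The difference between two random mixed quantum states: exact and asymptotic spectral analysis, arXiv:1511.07278.

[22] A. Okounkov and G. Olshanski, Shifted Jack polynomials, binomial formula, and applications, *Math. Res. Lett.* **4** (1997) 69; T. Guhr and H. Kohler, Recursive construction for a class of radial functions. I. Ordinary space, *J. Math. Phys.* **43** (2002) 2707.
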